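# The Complexity of Piecewise Sparse Recovery under the Piecewise Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract** A piecewise sparse vector is stably determined by its measurements whenever the piecewise restricted isometry constant $\delta_{2\mathbf s}$ is less than 1. We prove that finding it can still be intractable, even without noise and with one nonzero entry per piece. Fix an integer $t\ge2$ and put $r=\sqrt{1-1/t}$. Recovery under $\delta_{t\mathbf s}\le1-c/t^2$, where $c>0$ is absolute, is NP-hard under randomized polynomial-time reductions. Under randomized quasi-polynomial-time reductions, it is NP-hard for every bound on $\delta_{t\mathbf s}$ above $(1+r)/(3-r)$. Conversely, for $t\ge3$ we give a polynomial-time method for every bound below $\sqrt{1-1/(t-1)}$ and any number of pieces. Thus, unless NP has randomized quasi-polynomial-time algorithms, efficient recovery ends at $1-\frac1{2t}+O(t^{-2})$. Exact recovery is also P-hard for every positive bound. The lower bounds concern the piecewise constant, not the global one.

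**Keywords** piecewise sparse; sparsity in levels; restricted isometry property; NP-hardness

**MR(2020) Subject Classification** 94A12; 68Q17; 90C26

## 1. Introduction

We study the recovery of a vector $\mathbf x^*\in\mathbf R^n$ from

$$\mathbf b=A\mathbf x^*+\mathbf e,\qquad A\in\mathbf R^{m\times n}.\tag{1.1}$$

The index set is divided into known pieces $D_1,\dots,D_N$, and $\mathbf x^*$ has at most $s_i$ nonzero entries in $D_i$. Such a vector is called piecewise $\mathbf s$-sparse, where $\mathbf s=(s_1,\dots,s_N)$. The model is also known as sparsity in levels [2].

Zhong and Li [1] proposed the greedy method P_OMP for this model. They aimed at a weaker sufficient condition than that of CoSaMP, and at an iteration count governed by $s_{\max}=\max_is_i$. We ask how far any algorithm can go toward these two goals.

The hypothesis adapted to the model is the piecewise restricted isometry property (RIP), or RIP in levels [3]. Its constant $\delta_{t\mathbf s}$ measures the distortion of $A$ on vectors with at most $ts_i$ nonzero entries in each $D_i$. Exhaustive search recovers $\mathbf x^*$ stably if $\delta_{2\mathbf s}<1$, while the guarantees for efficient methods require more:

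- Weighted $l^1$ minimization succeeds if $\delta_{2\mathbf s}<1/\sqrt{N+2}$ [4].
- The versions of hard thresholding and CoSaMP in [5] succeed, also for compressible signals, if $\delta_{6\mathbf s}<1/\sqrt3$ and $\delta_{8\mathbf s}<0.478$, respectively.
- For a single piece and $t\ge4/3$, the sharp condition for $l^1$ minimization is $\delta_{ts}<\sqrt{1-1/t}$ [6].

Sharpness for one decoder does not exclude a better decoder. We show that a gap between efficient recovery and exhaustive search is unavoidable, and we locate it. Put

$$\delta^-(t)=\sqrt{1-\frac1{t-1}},\qquad \delta^+(t)=\frac{1+r}{3-r},\qquad r=\sqrt{1-\frac1t}.\tag{1.2}$$

Both $\delta^-(t)$ and $\delta^+(t)$ equal $1-\frac1{2t}+O(t^{-2})$. For fixed integers $t\ge2$, our results on noiseless recovery are as follows.

- Above $\delta^+(t)$ there is no quasi-polynomial-time algorithm, unless NP has randomized quasi-polynomial-time algorithms. At $1-c/t^2$ there is no polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3.1).
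- Below $\delta^-(t)$, for $t\ge3$, a simple iteration succeeds in polynomial time for any $N$. It is also stable under noise (Theorem 4.1).
- For every positive constant the problem is P-hard, even when $s_{\max}=1$ (Theorem 4.3).

| $t$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $\delta^-(t)$ | – | 0.7071 | 0.8165 | 0.8944 | 0.9258 |
| $\delta^+(t)$ | 0.7445 | 0.8319 | 0.8744 | 0.9165 | 0.9374 |

Table 1 The two bounds, rounded to four decimals

Sparse approximation with a general matrix is NP-hard [7], and it remains hard when both sparsity and accuracy are relaxed [8]. The lower bounds for regression in [9, 10] exploit poorly conditioned designs.

Two recent results are closer to ours. Lin, Mirrokni and Woodruff [11] prove a condition-number barrier for sparse least squares under a Small-Set Expansion Hypothesis. It concerns approximation of the optimal residual, whereas our systems have an exact sparse solution. Kudria and Luo [12] prove NP-hardness of bounded distance decoding within the radius of uniqueness, which is a different promise from a two-sided isometry. The hardness of computing isometry constants [13] is a separate matter, since our algorithms are promised that the RIP holds. We know of no published proof that noiseless recovery is NP-hard under a fixed piecewise RIP constant.

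Our tools come from probabilistically checkable proofs: arithmetization [16], zero testing by division [17], the low-degree test of Raz and Safra [18], and composition with decoding [19, 20]. Label consistency has been turned into real linear equations before, for example in [21], and canonical proofs are studied in [22]. The additional task here is to control every signed sparse combination of labels, with arbitrary amplitudes, from above and below.

**Remark 1.1** The analysis in [1] assumes a global RIP of order $3\sum_is_i$. A global RIP implies the corresponding piecewise RIP, so Theorem 4.1 applies in that setting. Our lower bounds are proved for the piecewise hypothesis only.

**Organization.** Section 2 collects definitions and standard facts. Section 3 treats the hard range and Section 4 the tractable range. Section 5 discusses what remains open.

## 2. Preliminaries

Throughout, $s_i\ge1$ for all $i$.

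**Definition 2.1** ([3]) *The constant $\delta_{t\mathbf s}(A)$ is the least $\delta$ such that*

$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2$$

*for all piecewise $(ts_1,\dots,ts_N)$-sparse $\mathbf z$.*

**Definition 2.2** *The problem $\mathrm{Rec}(t,\delta)$ has as input a rational matrix $A$, a rational vector $\mathbf b$, the partition and $\mathbf s$. It is promised that $\delta_{t\mathbf s}(A)\le\delta$ and that $\mathbf b=A\mathbf x^*$ for a piecewise $\mathbf s$-sparse $\mathbf x^*$. The output is $\mathbf x^*$.*

**Theorem 2.3** ([14]) *There is a randomized polynomial-time map on 3CNF formulas with the following properties. Unsatisfiable formulas remain unsatisfiable. A satisfiable formula becomes one with exactly one satisfying assignment, with at least inverse polynomial probability.*

**Theorem 2.4** ([15]) *Evaluating a Boolean circuit of fan-in two on a given input is P-complete under logarithmic-space reductions.*

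Let $\mathbb F$ be a field of prime order $q>d$. A *map* on an affine space $U$ over $\mathbb F$ will always mean a polynomial map $U\to\mathbb F^k$ of total degree at most $d$. Given an arbitrary function $f:U\to\mathbb F^k$, let $\operatorname{agr}(g)$ be the fraction of the domain of $g$ on which $g=f$.

**Proposition 2.5**

(a) *Distinct maps on $U$ agree on at most a fraction $d/q$ of $U$. If $q\ge5d/\gamma^2$, at most $2/\gamma$ maps on $U$ have $\operatorname{agr}\ge\gamma$.*

(b) *Let $V$ be a uniformly random affine subspace of $U$ of a fixed positive dimension. For every $a:U\to\mathbf R$,*

$$\mathbb E_V\big(\operatorname{avg}_Va-\operatorname{avg}_Ua\big)^2\le\operatorname{Var}(a)/q.$$

**Proof** The first assertion is the Schwartz–Zippel lemma. If $L$ maps have agreement at least $\gamma$, inclusion–exclusion gives $L\gamma-L^2d/(2q)\le1$. This fails for $L=\lfloor2/\gamma\rfloor+1$.

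For (b), two distinct random points of $V$ form a uniform pair of distinct points of $U$. The values of $a$ at such a pair have nonpositive covariance, and $|V|\ge q$. □

Taking adjoints in (b) shows that every real function $a$ on the affine planes $P$ satisfies

$$\mathbb E_p\big(\mathbb E_{P\ni p}\,a(P)-\mathbb E_P\,a(P)\big)^2\le q^{-1}\,\mathbb E_P\,a(P)^2.\tag{2.1}$$

**Notation.** Expectations over finite sets are uniform. Quasi-polynomial means $2^{(\log w)^{O(1)}}$ for input length $w$. We write $e_g$ for the coordinate vector indexed by $g$.

## 3. Analysis of the hard range

**Theorem 3.1** *Fix an integer $t\ge2$. Both statements below hold even for instances with $s_1=\dots=s_N=1$.*

(i) *Let $\delta>\delta^+(t)$. If $\mathrm{Rec}(t,\delta)$ has a randomized quasi-polynomial-time algorithm, then so does every problem in NP. One may also require $\mathbf x^*\in\{0,1\}^n$.*

(ii) *There is an absolute constant $c>0$ such that $\mathrm{Rec}(t,1-c/t^2)$ has no randomized polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$.*

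In (i), a piece is a plane, and its columns are the possible restrictions of an encoded satisfying assignment to that plane. The rows compare planes at their common points. For (ii), each piece is encoded a second time to reduce the number of columns. We prove the theorem in five steps.

**Encoding.** Each assignment must have exactly one encoding, since two encodings would give a sparse vector in the kernel.

**Lemma 3.2** *Let $\phi$ be a 3CNF formula with $w$ variables, where $w$ is large. There are integers $3\le M=O(\log w/\log\log w)$ and $d,k\le(\log w)^{O(1)}$ with the following property. For any prime $q$ with $d<q\le(\log w)^{O(1)}$, there are a set $\mathcal S$ of maps on $\mathbb F^M$ and a set $\Sigma_P$ of maps on each plane $P$ such that:*

(a) *The set $\mathcal S$ is in bijection with the satisfying assignments. Each variable has a known point at which the first component of $G\in\mathcal S$ equals the value of that variable.*

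(b) *If $G\in\mathcal S$, then $G|_P\in\Sigma_P$ for all $P$. For any other map $G$, this holds for at most a fraction $8d/q$ of the planes.*

(c) *Membership in $\Sigma_P$ is decided by a circuit of size $(\log w)^{O(1)}$, constructible in time $w^{O(1)}$.*

**Proof** Let $h=\lceil\log_2w\rceil$ and $H=\{0,\dots,h-1\}$, and let $\ell$ be least with $h^\ell\ge w$. Add variables forced to be 0, so that the variables are indexed by $H^\ell$. Put $M=3\ell+3$ and $d=2Mh$. Write points as $p=(u_1,u_2,u_3,b_1,b_2,b_3)$ with $u_i\in\mathbb F^\ell$.

A clause asserts that variable $u_i$ equals $b_i$ for some $i$, so it is a point of $H^M$. Add all the tautologies $(u,u,u,0,1,1)$. Let $\Phi$ be the polynomial with individual degrees less than $h$ that equals the indicator of the clauses on $H^M$. Put $Z(X)=\prod_{a\in H}(X-a)$.

Consider the following identities in unknown polynomials $f_i,a_j,a_j',c_j$:

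$$f_1-f_2=\sum_{j\le\ell}(u_{1j}-u_{2j})a_j,\qquad f_1-f_3=\sum_{j\le\ell}(u_{1j}-u_{3j})a'_j,$$

$$\Phi\prod_{i=1}^3(f_i-b_i)=\sum_{j\le M}Z(p_j)c_j.\tag{3.1}$$

We impose three degree restrictions.

- The polynomial $f_i$ depends only on $u_i$ and has individual degrees less than $h$.
- The polynomials $a_j,a_j'$ do not depend on $u_{11},\dots,u_{1,j-1}$.
- The polynomial $c_j$ has degree less than $h$ in each of $p_1,\dots,p_{j-1}$.

The first two identities force $f_i=f(u_i)$ for a single polynomial $f$. The third forces $f|_{H^\ell}$ to be Boolean and to satisfy $\phi$.

Conversely, a satisfying assignment determines $f$. Successive division by the displayed factors gives $a_j,a'_j,c_j$ of total degree at most $d$, with zero final remainders. These quotients are unique. Indeed, if $\sum_jZ(p_j)c_j=0$, the degree in $p_1$ shows that $c_1=0$, then the degree in $p_2$ shows that $c_2=0$, and so on. The same argument applies to $a_j$ and $a_j'$.

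A general plane cannot check the degree restrictions directly. Since $q>d$ is prime, each restriction says that $\partial_j$ or $\partial_j^h$ annihilates one unknown. We therefore take as components of $G$ the unknowns, starting with $f_1$, their derivatives $\partial_j^a$ for $j\le M$ and $a\le h$, and all first partial derivatives of these. Every requirement then has one of two forms:

1. a polynomial equation between $p$ and $G(p)$;
2. an equation $\nabla G_\nu=(G_{\nu_1},\dots,G_{\nu_M})$ between components.

Let $\mathcal S$ be the set of maps satisfying all of them. This gives (a).

Put $g\in\Sigma_P$ if $g$ satisfies the equations of the first form on $P$, and satisfies $\partial_vg_\nu=\sum_jv_jg_{\nu_j}$ for each equation of the second form and each direction $v$ of $P$. With the values of $\Phi$ on $P$ precomputed, this test gives (c).

If $G\notin\mathcal S$, some requirement yields a nonzero polynomial in $(p,v)$ of degree at most $4d$. Whenever $G|_P\in\Sigma_P$, this polynomial vanishes at all points $p$ and directions $v$ of $P$. A random point and a random nonzero direction of a random plane are uniform in $\mathbb F^M\times(\mathbb F^M\setminus\{0\})$. The Schwartz–Zippel lemma now gives (b). □

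**List decoding.** We need the low-degree test for vector-valued maps. The proof follows the method of Raz and Safra [18].

**Lemma 3.3** *There is an absolute constant $C_0$ with the following property. Let $0<\gamma<1$, $q\ge(2Md/\gamma)^{C_0}$ and $f:\mathbb F^M\to\mathbb F^k$. For all but a fraction $\gamma$ of the planes $P$, every $g\in\Sigma_P$ with $\operatorname{agr}(g)\ge\gamma$ is the restriction of some $G\in\mathcal S$ with $\operatorname{agr}(G)\ge\gamma/2$.*

**Proof** Put $\eta=\gamma/(8M)$. Fix an affine subspace $U$ of dimension at least 3 and a number $\gamma'\ge\gamma/2$. Call a hyperplane $W$ of $U$ *bad* if it carries a map $g_W$ with $\operatorname{agr}(g_W)\ge\gamma'$ that has no extension to $U$ of agreement at least $\gamma'-\eta$. We claim that at most a fraction $\eta$ of the hyperplanes are bad.

Suppose otherwise, and fix $g_W$ for every bad $W$. Write $W\sim W'$ if both are bad, they are not parallel, and $g_W=g_{W'}$ on $W\cap W'$.

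*The relation is dense.* Choose a random subspace $V$ of codimension two and independent hyperplanes $W,W'\supset V$. By Proposition 2.5(b), with probability at least $\eta/2$ the hyperplane $W$ is bad and $\operatorname{agr}(g_W|_V)\ge\gamma'/2$. At most $4/\gamma'\le1/\eta$ maps on $V$ have such agreement. By Cauchy–Schwarz, with probability at least $\eta^3/4$ both hyperplanes are bad and their maps coincide on $V$.

Conditioned on $W\ne W'$, this pair is a uniform nonparallel pair. Hence two independent uniform hyperplanes are related with probability at least $\rho=\eta^3/8$.

*The relation is almost transitive.* For independent uniform hyperplanes,

$$\Pr[W_0\sim W,\ W_0\sim W',\ W\not\sim W']\le\beta:=(d+2)/q.\tag{3.2}$$

Indeed, $W$ and $W'$ are parallel with probability at most $1/q$. Otherwise the event requires their maps to differ on $V=W\cap W'$. Except with probability $1/q$, the set $W_0\cap V$ is a uniform hyperplane of $V$. It must lie in the set where the two maps agree, and this has probability at most $d/q$.

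*Interpolation.* By averaging, some $W_0$ has a neighborhood of measure at least $\rho/2$ in which the unrelated pairs have measure at most $4\beta/\rho$. Choose $W_1,\dots,W_{d+1},W$ independently from this neighborhood. The probability that two are unrelated, or that three have linearly dependent normals, is at most

$$16(d+2)^2\beta/\rho^3+16(d+2)^3/(q\rho^3)\le\tfrac12.$$

Fix $W_1,\dots,W_{d+1}$ so that neither happens for at least half of the neighbors $W$.

Let $\lambda_j=0$ be an affine equation of $W_j$. Suppose that a map $G_i$ on $U$ extends $g_{W_1},\dots,g_{W_i}$. Then $g_{W_{i+1}}-G_i|_{W_{i+1}}$ vanishes on $i$ distinct hyperplanes of $W_{i+1}$, so it is divisible there by $\lambda_1\cdots\lambda_i$. Adding to $G_i$ a suitable multiple of this product, of degree at most $d$, gives $G_{i+1}$.

Put $G=G_{d+1}$. For each of the above neighbors $W$, the map $g_W-G|_W$ vanishes on $d+1$ distinct hyperplanes and is therefore zero. Thus $G|_W=g_W$ for at least a fraction $\rho/4$ of all hyperplanes. Since $\rho/4>1/(q\eta^2)$, Proposition 2.5(b) forces $\operatorname{agr}(G)\ge\gamma'-\eta$. This contradicts badness and proves the claim.

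Finally, take a random flag $P=U_2\subset\dots\subset U_M=\mathbb F^M$. Apply the claim to $U_j\subset U_{j+1}$ with $\gamma'=\gamma-(j-2)\eta$. Outside a fraction $M\eta=\gamma/8$ of the planes, every map on $P$ of agreement at least $\gamma$ extends to a global map of agreement at least $\gamma/2$. There are at most $4/\gamma$ such global maps. By Lemma 3.2(b), those outside $\mathcal S$ account for at most a further fraction $32d/(\gamma q)\le\gamma/2$ of the planes. □

**Linear measurements.** Let $B=\mathbb F\times\{0,1\}^{\lceil\log_2q\rceil}$. For $a\in\mathbb F^k$ define $\psi(a)\in\{\pm1\}^B$ by

$$\psi(a)(\alpha,\omega)=(-1)^{\omega\cdot\operatorname{bin}(\sum_ja_j\alpha^{j-1})},$$

where $\operatorname{bin}$ denotes binary expansion. For the averaged inner product on $B$, we have $\|\psi(a)\|=1$ and $0\le\langle\psi(a),\psi(a')\rangle\le k/q$ when $a\ne a'$.

Consider vectors $z=(z_P)$ with $z_P\in\mathbf R^{\Sigma_P}$ and norm $\|z\|^2=\mathbb E_P\|z_P\|_2^2$. In this section, $z$ is called *$t$-sparse* if every $z_P$ has at most $t$ nonzero entries. Define

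$$(\Psi z)(P,p)=\sum_{g\in\Sigma_P}z_P(g)\,\psi(g(p))\qquad(p\in P),$$

with the norm averaged over $P$, $p$ and $B$. Let $\Pi$ be the orthogonal projection that averages over the planes through each point $p$. By Proposition 2.5(a), every $J$-sparse $z$ satisfies

$$\big|\,\|\Psi z\|^2-\|z\|^2\big|\le\frac{J(d+k)}q\|z\|^2.\tag{3.3}$$

From now on, $\varepsilon\in(0,1)$ is fixed and $q$ is a prime in $[Q,2Q]$, where $Q=C(t,\varepsilon)(Mdk)^{C_0}$ and $C(t,\varepsilon)$ is sufficiently large. Then $q\le(\log w)^{O(1)}$, and the number of planes is at most $q^{3M}=w^{O(1)}$.

**Lemma 3.4** *There is $L=L(t,\varepsilon)$ such that every $t$-sparse $z$ has a list $\mathcal L\subset\mathcal S$ of at most $L$ maps with*

$$\|\Pi\Psi z^{\rm off}\|\le\varepsilon\|z\|.$$

*Here $z^{\rm off}$ is obtained from $z$ by deleting all entries $z_P(G|_P)$ with $G\in\mathcal L$.*

**Proof** Assume $\|z\|=1$. The constants $K,\theta,\gamma$ will be chosen in this order. Put

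$$\mu_p(a)=\mathbb E_{P\ni p}\,\#\{g\in\operatorname{supp}z_P:\ g(p)=a\}.$$

Its total mass is at most $t$. Hence there are functions $f_1,\dots,f_J$, with $J\le t/\theta$, whose values at each $p$ include all $a$ with $\mu_p(a)>\theta$. Let $\mathcal L$ consist of the members of $\mathcal S$ that have agreement at least $\gamma/2$ with some $f_j$. Then $|\mathcal L|\le4t/(\theta\gamma)$.

Write $z^{\rm off}=z'+z''$, where $z'$ is the part on the planes with $\|z_P\|_2>K$. The function $a(P)=\|z'_P\|_1$ has mean at most $\sqrt t/K$ and second moment at most $t$. Also $\|(\Pi\Psi z')(p)\|\le\mathbb E_{P\ni p}a(P)$. So (2.1) gives

$$\|\Pi\Psi z'\|\le\sqrt t\,(K^{-1}+q^{-1/2}).$$

Define $\mu''_p\le\mu_p$ from the support of $z''$ in the same way. Lemma 3.3, applied to $f_j$, gives $\mathbb E_p\,\mu_p''(f_j(p))\le2t\gamma$. The entries of $z''$ are at most $K$ in absolute value. Therefore

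$$\|\Pi\Psi z''\|^2\le K^2\Big(\mathbb E_p\sum_a\mu_p''(a)^2+\frac{t^2k}q\Big)\le K^2\Big(t\theta+\frac{2t^3\gamma}\theta+\frac{t^2k}q\Big).$$

Choose $K$ large, then $\theta$ small, then $\gamma$ small, all in terms of $t$ and $\varepsilon$. For our choice of $q$, both norms are at most $\varepsilon/2$. □

For $\mathbf c\in\mathbf R^{\mathcal S}$ put $(R\mathbf c)_P=\sum_G\mathbf c(G)e_{G|_P}$.

**Corollary 3.5** *For every $t$-sparse $z$ there is $\mathbf c\in\mathbf R^{\mathcal S}$, with at most $t$ nonzero entries, such that*

$$\|z-R\mathbf c\|\le6\|(I-\Pi)\Psi z\|+12\varepsilon\|z\|.$$

**Proof** Write $z_P=z_P^{\rm off}+\sum_{G\in\mathcal L}a_G(P)e_{G|_P}$. When several restrictions coincide, assign the entry to just one of them. Put $\mathbf c_0(G)=\mathbb E_Pa_G(P)$. Lemma 3.4 and (2.1) give

$$\|\Pi\Psi z-\Psi R\mathbf c_0\|\le(\varepsilon+Lq^{-1/2})\|z\|\le2\varepsilon\|z\|.$$

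The vector $z-R\mathbf c_0$ is $(t+L)$-sparse. By (3.3),

$$\|z-R\mathbf c_0\|\le2\|(I-\Pi)\Psi z\|+4\varepsilon\|z\|.$$

Let $\mathbf c$ keep the $t$ entries of $\mathbf c_0$ of largest modulus. On at least half of the planes, the members of $\mathcal L$ have distinct restrictions. On these planes $\|(z-R\mathbf c_0)_P\|_2\ge\|\mathbf c_0-\mathbf c\|_2$, because $z_P$ has at most $t$ nonzero entries. Moreover,

$$\|R(\mathbf c_0-\mathbf c)\|^2\le(1+Ld/q)\|\mathbf c_0-\mathbf c\|_2^2\le2\|\mathbf c_0-\mathbf c\|_2^2.$$

Thus $\|R(\mathbf c_0-\mathbf c)\|\le2\|z-R\mathbf c_0\|$, and the triangle inequality finishes the proof. □

**Piecewise isometry.** Let $(\sigma z)_P=\sum_gz_P(g)$, with the norm averaged over $P$, and put

$$\mathcal E(z)=\|(I-\Pi)\Psi z\|^2+t^{-1}\|\sigma z\|^2.\tag{3.4}$$

**Lemma 3.6** *If $\mathcal S=\{G^*\}$, then every $t$-sparse $z$ satisfies*

$$(1-r-4\varepsilon)\|z\|^2\le\mathcal E(z)\le(2+\varepsilon)\|z\|^2.$$

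**Proof** The upper bound follows from (3.3) and Cauchy–Schwarz.

Write $z=z^{(1)}+z^{(0)}$, where $z^{(1)}$ consists of the entries $z_P(G^*|_P)$. Lemma 3.4, applied to $z^{(0)}$, gives $\|\Pi\Psi z^{(0)}\|\le\varepsilon\|z\|$. Since $\|\Psi z^{(1)}\|=\|z^{(1)}\|$, we obtain

$$\|(I-\Pi)\Psi z\|^2\ge(1-\varepsilon)\|z\|^2-(\|z^{(1)}\|+\varepsilon\|z\|)^2\ge\|z^{(0)}\|^2-4\varepsilon\|z\|^2.$$

It remains to prove, on each plane, that

$$\|z_P^{(0)}\|_2^2+t^{-1}(\sigma z)_P^2\ge(1-r)\|z_P\|_2^2.$$

This is clear if $z^{(1)}_P=0$. Otherwise regard $z_P$ as a vector in $\mathbf R^t$ whose first entry is $z_P(G^*|_P)$. The form on the left has matrix $I-e_1e_1^T+uu^T$, where $u=t^{-1/2}(1,\dots,1)^T$. The nonzero eigenvalues of $uu^T-e_1e_1^T$ are $\pm\sqrt{1-\langle u,e_1\rangle^2}=\pm r$. □

**Proof of Theorem 3.1(i)** Suppose that $\phi$ has exactly one satisfying assignment. Take the sets $\Sigma_P$ as pieces and put $\mathbf x^*_P=e_{G^*|_P}$. Then

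$$(I-\Pi)\Psi\mathbf x^*=0,\qquad\sigma\mathbf x^*=\mathbf 1.$$

The right-hand sides are known without knowing $G^*$.

Stack these two rational linear maps, with weights chosen so that

$$\frac{\|Az\|_2^2}{\|z\|_2^2}=\frac2{3-r}\cdot\frac{\mathcal E(z)}{\|z\|^2}.$$

Then replace the two weights by rational numbers with relative error at most $\varepsilon$. We have

$$\frac{2(1-r)}{3-r}=1-\delta^+(t),\qquad\frac4{3-r}=1+\delta^+(t).$$

So Lemma 3.6 gives $\delta_{t\mathbf s}(A)\le\delta^+(t)+O(\varepsilon)$, which is at most $\delta$ for small $\varepsilon$.

A map on a plane is described by $(\log w)^{O(1)}$ bits. Hence $A$ and $\mathbf b$ can be written in quasi-polynomial time. By Lemma 3.2(a), $\mathbf x^*$ reveals the assignment.

For a general formula, apply Theorem 2.3 and run the recovery algorithm with its time limit. Accept only if the resulting assignment satisfies the transformed formula. Polynomially many repetitions decide satisfiability with one-sided error. □

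**Composition.** The instance above has polynomially many pieces, but too many columns in each. We now replace every piece by a smaller copy of the whole construction.

**Proof of Theorem 3.1(ii)** In this proof $C$ denotes absolute constants. Again let $\phi$ have exactly one satisfying assignment. Use the preceding *outer* construction with $\varepsilon=1/(16t)$. Since $1-r\ge1/(2t)$,

$$\mathcal E(\mathbf c)\ge\|\mathbf c\|^2/(4t)\quad\text{for every $t$-sparse }\mathbf c=(\mathbf c_P).\tag{3.5}$$

*The inner formulas.* For each outer plane $P$, take a circuit that checks $g\in\Sigma_P$ and computes the signs $\psi(g(p))(\beta)$ for all $i=(p,\beta)\in P\times B$. Introducing one variable for each input bit and each gate gives a 3CNF formula $\phi_P$ with $w'=(\log w)^{O(1)}$ variables. Its satisfying assignments are in bijection with $\Sigma_P$. For each $i$ it has a variable $v_i$ such that $(-1)^{v_i}$ is the $i$-th sign.

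Apply Lemma 3.2 and Corollary 3.5 to $\phi_P$, with an accuracy $\varepsilon'$ to be chosen. Primes denote these *inner* objects. Let $G_g$ be the inner encoding of $g\in\Sigma_P$, and let $p_i$ be the inner point that holds $v_i$.

*The pieces.* There are two kinds.

- For each $P$ and each inner plane $P'$, there is a piece whose columns are the maps on $P'$ admitted by Lemma 3.2 for $\phi_P$.
- For each $P$, each $i$ and each inner line $\lambda\ni p_i$, there is a piece whose columns are the maps $g'$ on $\lambda$ with first component $g_1'(p_i)\in\{0,1\}$.

Write $z=(y,u)$ for the two parts of a vector. Put $\|z\|^2=\|y\|^2+\|u\|^2$, where each term is averaged over the pieces of its kind. There are $w^{O(1)}$ pieces, each with at most $2^{(\log w')^{O(1)}}=w^{o(1)}$ columns.

*The measurements.* Regard $F_P=\Pi'\Psi'y_P$ as a function of the inner point. Define

$$(Du)(P,i)=\mathbb E_\lambda\sum_{g'}u_{P,i,\lambda}(g')(-1)^{g_1'(p_i)},\qquad(\bar\sigma u)_P=\mathbb E_{i,\lambda}\sum_{g'}u_{P,i,\lambda}(g').$$

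Thus $Du$ lies in the space on which the outer projection $\Pi$ acts. Let $\mathcal F=\mathcal F_1+\mathcal F_2+\mathcal F_3$, where

$$\begin{aligned}
\mathcal F_1&=\mathbb E_P\|(I-\Pi')\Psi'y_P\|^2,\\
\mathcal F_2&=\mathbb E_{P,i,\lambda}\ \mathbb E_{p\in\lambda\setminus\{p_i\}}\Big\|\sum_{g'}u_{P,i,\lambda}(g')\psi'(g'(p))-F_P(p)\Big\|^2,\\
\mathcal F_3&=t^{-1}\big(\|(I-\Pi)Du\|^2+t^{-1}\|\bar\sigma u\|^2\big).
\end{aligned}$$

We use three elementary facts. First, (3.3) also holds on punctured lines, with $q'-1$ as denominator. Second, the point $p$ in $\mathcal F_2$ is uniform outside $p_i$, so its density relative to the uniform distribution is at most 2. Third, Cauchy–Schwarz gives

$$\|Du\|,\ \|\bar\sigma u\|\le\sqrt J\,\|u\|\quad\text{for $J$-sparse }u.\tag{3.6}$$

Together they show that $\mathcal F(z)\le C\|z\|^2$ for all $t$-sparse $z$.

*The lower bound.* Let $z$ be $t$-sparse. Applying Corollary 3.5 to every $y_P$ gives a $t$-sparse outer vector $\mathbf c=(\mathbf c_P)$. Let $z^{\mathbf c}=(y^{\mathbf c},u^{\mathbf c})$ be the vector that, in each piece belonging to $P$, adds weight $\mathbf c_P(g)$ to the restriction of $G_g$. The corollary states that

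$$\|y-y^{\mathbf c}\|\le6\sqrt{\mathcal F_1}+12\varepsilon'\|z\|.$$

By (3.3), the functions $F_P$ differ from $\sum_g\mathbf c_P(g)\psi'(G_g(\cdot))$ by at most $2\|y-y^{\mathbf c}\|$ in root mean square. The first two facts, applied to the $2t$-sparse vector $u-u^{\mathbf c}$, then give

$$\|u-u^{\mathbf c}\|\le C\big(\sqrt{\mathcal F_2}+\|y-y^{\mathbf c}\|\big).$$

Hence

$$\Delta:=\|z-z^{\mathbf c}\|\le C\sqrt{\mathcal F(z)}+C\varepsilon'\|z\|.\tag{3.7}$$

By construction, $Du^{\mathbf c}=\Psi\mathbf c$ and $\bar\sigma u^{\mathbf c}=\sigma\mathbf c$. So (3.5) and (3.6) yield

$$\frac{\|\mathbf c\|}{2\sqrt t}\le\sqrt{\mathcal E(\mathbf c)}\le\sqrt{t\mathcal F_3}+C\sqrt t\,\Delta.\tag{3.8}$$

Two distinct inner encodings coincide on at most a fraction $2d'/q'$ of the planes, or of the lines through $p_i$. Therefore $\|z^{\mathbf c}\|\le2\|\mathbf c\|$. Combining this with (3.7) and (3.8), we find

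$$\|z\|\le\Delta+2\|\mathbf c\|\le Ct\sqrt{\mathcal F(z)}+Ct\varepsilon'\|z\|.$$

Choose $\varepsilon'$ so that the last term is at most $\|z\|/2$. Then

$$\frac{\|z\|^2}{Ct^2}\le\mathcal F(z)\le C\|z\|^2.\tag{3.9}$$

*The instance.* Take $\mathbf c_P=e_{G^*|_P}$. The vector $z^{\mathbf c}$ has one nonzero entry per piece and satisfies $\bar\sigma u^{\mathbf c}=\mathbf 1$. All other linear forms in $\mathcal F$ vanish on it. Its measurements are therefore known, and its support reveals the assignment.

Both $\mathcal F(z)$ and $\|z\|^2$ are weighted sums of squares of rational linear forms. Approximate the square roots of the weights by rationals within a factor 2, and absorb them into the rows and columns. After a final scaling, (3.9) gives a rational matrix of polynomial size with

$$ct^{-2}\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le\|\mathbf z\|_2^2$$

for all $t$-sparse $\mathbf z$. Theorem 2.3 completes the proof as in (i). □

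## 4. Analysis of the tractable range

The hypotheses for the algorithm are the following.

- The integer $t\ge3$ and the number $\delta<\delta^-(t)$ are fixed, and $\delta_{t\mathbf s}(A)\le\delta$.
- The signal $\mathbf x^*$ is piecewise $\mathbf s$-sparse, and $\|\mathbf e\|_2\le\epsilon$ for a known $\epsilon\ge0$.

Put $\mu=\delta/\sqrt{1-\delta^2}$. The first hypothesis allows us to fix a rational $\varrho<1$ with $\mu\le\varrho\sqrt{t-2}$.

For $\mathbf z\in\mathbf R^n$, put $\tau_i(\mathbf z)=0$ if $\mathbf z$ has at most $(t-1)s_i$ nonzero entries in $D_i$. Otherwise let $\tau_i(\mathbf z)>0$ be the unique solution of

$$\sum_{j\in D_i}\min\{1,|z_j|/\tau_i\}=(t-1)s_i.\tag{4.1}$$

This level is found by sorting. It is the level that occurs in the $k$-support norm [23].

> **Algorithm 1: Piecewise Reweighted Descent**
>
> **Input:** $A$, $\mathbf b$, $\epsilon$, the partition and $\mathbf s$
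>
> **Output:** An approximation $\mathbf x^k$ of the signal
>
> **Initialization:** $\mathcal C=\{\mathbf z:\|A\mathbf z-\mathbf b\|_2\le\epsilon\}$, $\gamma=(1-\varrho)/(2n)$, $\mathbf x^0=\operatorname{Proj}_{\mathcal C}(0)$
>
> **For** $k=0,1,2,\dots$
>
> 1. $\xi_j\leftarrow\tau_i(\mathbf x^k)\operatorname{sign}(x_j^k)$ for all $i$ and $j\in D_i$ (Weight each piece)
> 2. $\mathbf x^{k+1}\leftarrow\operatorname{Proj}_{\mathcal C}(\mathbf x^k-\gamma\xi)$ (Descend and project)

**Theorem 4.1** *Under the above hypotheses there are $c_1,C_1>0$, depending only on $t,\delta,\varrho$, such that*

$$\|\mathbf x^k-\mathbf x^*\|_2^2\le(1-c_1/n)^k\|\mathbf x^*\|_2^2+C_1\epsilon^2.$$

*Moreover, $\mathrm{Rec}(t,\delta)$ is solvable in deterministic polynomial time.*

**Piecewise rounding.** We apply the sparse representation of Cai and Zhang [6] in each piece, at a level that the algorithm can observe.

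**Lemma 4.2** *Let $\mathbf z\in\mathcal C$, $\mathbf v=\mathbf z-\mathbf x^*$, $S=\operatorname{supp}\mathbf x^*$ and $\tau_i=\tau_i(\mathbf z)$. Put*

$$Q=\sum_i\tau_i\|\mathbf z_{D_i\setminus S}\|_1,\qquad T=S\cup\bigcup_i\{j\in D_i:|z_j|>\tau_i\},\qquad\epsilon_1=\frac{3\epsilon}{1-\delta}.$$

*Then*

$$\|\mathbf v_T\|_2\le\mu\sqrt Q+\epsilon_1,\qquad\|\mathbf v_{T^c}\|_2^2\le Q,\qquad(t-2)\sum_is_i\tau_i^2\le Q.$$

**Proof** The second inequality follows from the definition of $T$. The indices of $S$ contribute at most $s_i$ to (4.1), so $\|\mathbf z_{D_i\setminus S}\|_1\ge(t-2)s_i\tau_i$. This proves the third.

If $\tau_i>0$, the numbers $|z_j|/\tau_i$ for $j\in D_i\setminus T$ lie in $[0,1]$. Their sum is at most the integer

$$k_i=(t-1)s_i-|D_i\cap(T\setminus S)|.$$

The polytope defined by these constraints has only $0/1$ vertices. Hence these numbers are the inclusion probabilities of a random subset of size at most $k_i$. Let $\mathbf u$ equal $\tau_i\operatorname{sign}(z_j)$ on these subsets and zero elsewhere. Then $\mathbb E\mathbf u=\mathbf v_{T^c}$, $\mathbb E\|\mathbf u\|_2^2\le Q$, and $T\cup\operatorname{supp}\mathbf u$ has at most $ts_i$ elements in each piece.

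Put $a=\|\mathbf v_T\|_2$. The RIP gives

$$\langle A\mathbf v_T,A(\mathbf v_T+\mathbf u)\rangle\ge a^2-\delta a\sqrt{a^2+\|\mathbf u\|_2^2}.$$

The left side has expectation $\langle A\mathbf v_T,A\mathbf v\rangle\le3\epsilon a$. By Jensen's inequality,

$$a-\delta\sqrt{a^2+Q}\le3\epsilon.$$

As a function of $a$, the left side has slope at least $1-\delta$ and vanishes at $\mu\sqrt Q$. The first inequality follows. □

**Proof of Theorem 4.1** Apply Lemma 4.2 to $\mathbf z=\mathbf x^k$. It gives $\|\xi\|_2^2\le nQ$ and

$$\langle\xi,\mathbf v\rangle\ge Q-\Big(\sum_is_i\tau_i^2\Big)^{1/2}\|\mathbf v_S\|_2\ge(1-\varrho)Q-\epsilon_1\sqrt Q.$$

Since $\mathbf x^*\in\mathcal C$ and projection is nonexpansive,

$$\begin{aligned}
\|\mathbf x^{k+1}-\mathbf x^*\|_2^2&\le\|\mathbf v\|_2^2-\tfrac32\gamma(1-\varrho)Q+2\gamma\epsilon_1\sqrt Q\\
&\le\|\mathbf v\|_2^2-\gamma(1-\varrho)Q+\frac{2\gamma\epsilon_1^2}{1-\varrho}.
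\end{aligned}$$

The lemma also gives $\|\mathbf v\|_2^2\le(1+2\mu^2)Q+2\epsilon_1^2$. Thus each step multiplies the squared error by at most $1-c_1/n$ and adds $O(\epsilon^2/n)$, where $c_1=(1-\varrho)^2/(2+4\mu^2)$. Summing the geometric series proves the estimate.

Now let the data be rational and $\epsilon=0$. The matrix $A_S$ has full column rank. By Cramer's rule, the nonzero entries of $\mathbf x^*$ have moduli in $[2^{-L},2^L]$, where $L$ is a fixed polynomial in the input length.

The projection is now a fixed rational affine map. Round its argument to $L'$ binary places at each step. This keeps all bit lengths polynomial and adds $O(n^{3/2}2^{-L'})$ to the final error. With polynomial $L'$, polynomially many steps bring the error below $2^{-L-1}$. Thresholding then identifies $S$, and one linear solve gives $\mathbf x^*$. □

**Small entries.** The number of steps above depends on the range of magnitudes in the signal. One might hope to remove this dependence by working on all pieces in parallel, as P_OMP does. The next theorem rules this out under the piecewise RIP, unless $\mathrm P=\mathrm{NC}$. Separated scales were used to encode circuits in [24].

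**Theorem 4.3** *Fix an integer $t\ge2$ and $0<\delta<1$. For instances of $\mathrm{Rec}(t,\delta)$ with $s_{\max}=1$, deciding whether $\operatorname{supp}\mathbf x^*$ meets a given set of columns is P-hard under logarithmic-space reductions.*

**Proof** Fix an even $\rho$ with $t2^{-\rho}\le\delta/2$. Take a circuit with gates $1,\dots,w$ in topological order, where each gate is a constant or a function of two earlier gates. We may assume that $T_0=\{1,\dots,\rho\}$ consists of constants.

Every $\rho$-element set $T$ of gates is a piece, with columns indexed by $\{0,1\}^T$. Let $y_T^*$ be the true gate values on $T$. Let $n$ be the number of columns, and let $\theta$ be a power of 2 in $(\delta/(16n),\delta/(8n)]$. The signal is

$$\mathbf x_T^*=\theta^{\max T}e_{y_T^*}.$$

For $R\subset T$, write $\chi_R(y)=(-1)^{\sum_{j\in R}y_j}$. Suppose that $T\ne T_0$ and $R\ne T$. If $\max T\in R$, replace this gate in $R$ by its inputs. Pad the resulting set with elements of $T_0$ to obtain a $\rho$-element set $T_R$. Then $\max T_R<\max T$, and

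$$\chi_R(y_T^*)=\varphi_{T,R}(y^*_{T_R})$$

for a known function $\varphi_{T,R}$ with values $\pm1$.

For each such pair $(T,R)$, give $A$ the row

$$2^{-\rho/2}\Big(\sum_y\chi_R(y)z_T(y)-\theta^{\max T-\max T_R}\sum_y\varphi_{T,R}(y)z_{T_R}(y)\Big).\tag{4.2}$$

This row vanishes on $\mathbf x^*$. Add identity rows on the piece $T_0$, where $\mathbf x^*$ is known. Both $A$ and $\mathbf b$ can be written in logarithmic space.

Write $A=A_0+E$, where $E$ consists of the second terms in (4.2). Parseval's identity gives

$$\|A_0z\|_2^2=\|z\|_2^2-2^{-\rho}\sum_{T\ne T_0}\langle\chi_T,z_T\rangle^2.$$

If $z$ has at most $t$ nonzero entries per piece, the subtracted term is at most $(\delta/2)\|z\|_2^2$. The matrix $E$ has at most $n$ rows and entries of modulus at most $\theta$, so $\|E\|\le n\theta\le\delta/8$. Therefore $\delta_{t\mathbf s}(A)\le\delta/2+3\delta/8<\delta$.

The support of $\mathbf x^*$ in a piece containing the output gate gives the value of the circuit. Theorem 2.4 completes the proof. □

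**Remark 4.4** Matrix products, sorting and least squares are in NC. Hence, unless $\mathrm P=\mathrm{NC}$, no fixed positive bound on the piecewise RIP constant guarantees exact recovery by P_OMP in $(s_{\max}\log n)^{O(1)}$ iterations. The same holds for every method whose iterates have polynomial bit length and whose steps are in NC.

## 5. Conclusion and discussion

We have shown that stable uniqueness of a piecewise sparse solution does not make it efficiently recoverable, unless $\mathrm{NP}=\mathrm{RP}$. If NP has no randomized quasi-polynomial-time algorithms, the best possible bound on $\delta_{t\mathbf s}$ for polynomial-time recovery lies between $\delta^-(t)$ and $\delta^+(t)$ for every integer $t\ge3$. In particular, the piecewise constant of order $3\mathbf s$ can be relaxed to $0.707$, and cannot be relaxed to $0.832$. Inside the tractable range, exact recovery including the smallest entries is P-complete.

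Two gaps remain. We have not determined the threshold within the interval $[\delta^-(t),\delta^+(t)]$, whose length is $O(t^{-2})$. Also, the polynomial-time reduction reaches only $1-c/t^2$. The loss comes from (3.6), where $t$ different columns can report the same decoded bit. A composition without this loss would extend polynomial-time NP-hardness toward $\delta^+(t)$.
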